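# The Minimax Limit of Resilient Estimation Using a Measurement Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately $n$ states can be estimated from $m$ linear sensors when an adversary alters $k$ of them and an auxiliary model predicts all of them. The sensor noise and the prediction error are independent white Gaussian vectors with standard deviations $\sigma\le s$, and the attack may depend on the noise. The measurement matrix is assumed only to have the subspace (nullspace) property of order $k$, with a fixed constant below one. In this setting the saturated bound of Anubi, Konstantinou and Roberts gives a squared error of order $\min\{s^2m,\sigma^2m^2\}$ in the reconstructed measurements.

We give an estimator, in general of exponential complexity, whose mean squared error is at most of order
$$\sigma^2n+\log(\mathrm em/k)\,\min\{s^2k,\ s\sigma\sqrt{mk},\ \sigma^2mk\}.$$
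For $k\ge3$ and $Ck\le n\le m/4$, we construct matrices on which every estimator has an error of this order, with $\log(\mathrm en/k)$ in place of $\log(\mathrm em/k)$. The bounds match whenever $n/k$ is at least a fixed power of $m/k$. When a small fixed fraction of the sensors is attacked and $s\le\sigma m$, the optimal worst-case error per sensor has order $\sqrt{s\sigma}$, and two convex programs attain it at any fixed confidence level for large $m$.

**Index Terms.** Resilient estimation, nullspace property, auxiliary models, minimax lower bounds.

## I. Notation

We write $[m]=\{1,\dots,m\}$. For $v\in\mathbb R^m$ and $\mathcal T\subseteq[m]$, the vector $v_{\mathcal T}$ agrees with $v$ on $\mathcal T$ and vanishes elsewhere. The number of nonzero entries of $v$ is $\|v\|_0$, and $v[k]$ retains $k$ entries of largest magnitude. The range of a matrix $H$ is $\mathcal R(H)$.

Logarithms are natural, with base $\mathrm e$. Relative entropy is $D(\cdot\|\cdot)$ and mutual information is $I(\cdot\,;\cdot)$. The letter $C$ denotes absolute constants that may change from line to line. For $\gamma\in(0,1)$, put
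$$\Gamma=\frac{1+\gamma}{1-\gamma},\qquad \Lambda_m=\log\frac{\mathrm em}{k},\qquad \Lambda_n=\log\frac{\mathrm en}{k}.$$
Note that $k\Lambda_m\le m$.

## II. Introduction

The operator of a power grid or another cyber-physical system acts on state estimates computed from remote sensors. An attacker who controls some of these sensors can bias the estimate while passing residual tests [1]. A common defense treats the attack as a sparse error and removes it by $\ell_1$ minimization [2], [3]. Without noise, this corrects all sparse attacks exactly when the nullspace property (NSP) holds [4].

Anubi, Konstantinou and Roberts [5] add an auxiliary model that predicts the measurements with Gaussian errors. They constrain the $\ell_1$ decoder to a likelihood ellipsoid and show, under the NSP, that its error bound saturates at the size of the ellipsoid. A dynamic version under the restricted isometry property (RIP) also has a saturated bound [6]. These results leave open whether saturation is the correct law. They also leave open an issue raised at the end of [5], namely how accurate the auxiliary model has to be.

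The related literature addresses other assumptions or particular estimators. For random coding matrices, convex decoding is nearly as accurate as it would be without gross errors [7], and minimax rates are known for contaminated responses with random designs [8]. However, the NSP is strictly weaker than the RIP, even up to row operations [9]. For fixed designs there are sharp bounds for $\ell_1$ and Huber regression [10] and lower bounds for the Lasso [11], but these do not constrain other estimators. The lower bound for secure estimation in [12] is the error of an oracle that knows the attacked sensors. The separation for coordinatewise sparse recovery in [13] uses a noise vector chosen by the adversary.

In this paper we determine the worst-case error for the model of [5] with white covariances, over all estimators and within the range of dimensions stated in the abstract. To our knowledge the rate is new even when there is no prior. It has three consequences in that range.

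- **The prior can do more than cap the error.** If $k$ is proportional to $m$ and $s=\sigma\sqrt m$, the squared error can be reduced from order $\sigma^2m^2$ to order $\sigma^2m^{3/2}$, and no further.
- **The required accuracy is explicit.** A prior with $s\ge\sigma\sqrt{mk}$ improves the worst-case error by at most a constant factor.
- **Random noise can be as harmful as adversarial noise.** If $k$ is proportional to $m$ and there is no prior, the bound $\sigma^2m^2$ cannot be improved, although it uses only the length of the noise vector.

Section III states the model and the tools we cite. Section IV states the lower bound and proves the upper bounds. Section V constructs the example that proves the lower bound, and Section VI concludes.

## III. Background

Let $H\in\mathbb R^{m\times n}$ have full column rank. The estimator receives measurements $y$ and auxiliary predictions $\mu$:
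$$y=Hx+e+\sigma g,\qquad \mu=Hx+sg'. \tag{1}$$
Here $g,g'$ are independent $\mathcal N(0,I_m)$ vectors and $0<\sigma\le s\le\infty$. The value $s=\infty$ means that $\mu$ is unavailable. Thus we read the prior of [5] as a calibrated statement about the prediction error.

An *attack* is a random vector $e$ with $\|e\|_0\le k$. It may depend on $x$, $g$, $g'$ and on further randomness. The guarantees in [5] are deterministic once the truth is feasible, so they allow the same dependence. Define
$$\mathsf{Risk}(H)=\inf_{\hat x}\ \sup_{x,e}\ \mathbb E\|H(\hat x-x)\|_2^2,$$
where $\hat x$ ranges over all possibly randomized functions of $(y,\mu)$. This depends on $H$ only through $\mathcal R(H)$. If $H$ has orthonormal columns, the loss is the squared state error.

### A. NSP-based results

**Definition 1** (subspace property [5])**.** We write $H\in\mathsf{SP}(k,\gamma)$ if $\|v_{\mathcal T}\|_1\le\gamma\|v_{\mathcal T^c}\|_1$ for all $v\in\mathcal R(H)$ and $|\mathcal T|\le k$.

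Equivalently, $\|v[k]\|_1\le\frac{\gamma}{1+\gamma}\|v\|_1$. Since $\gamma<1$, this forces $2k<m$. For $h\in\mathcal R(H)$, $|\mathcal S|\le2k$ and $\|e\|_0\le k$, it also gives
$$\|h\|_1\le\Gamma\|h_{\mathcal S^c}\|_1\le\Gamma\sqrt m\,\|h_{\mathcal S^c}\|_2, \tag{2}$$
$$\|e-h\|_1-\|e\|_1\ge\|h\|_1-2\|h[k]\|_1\ge\|h\|_1/\Gamma. \tag{3}$$

The estimator of [5] minimizes $\|y-Hx-\varepsilon\|_1$ subject to constraints of the form $\|\varepsilon\|_2\le C\sigma\sqrt m$ and $\|Hx+\varepsilon-\mu\|_2\le Cs\sqrt m$. Suppose the truth is feasible, and let $h=H(\hat x-x)$. Optimality and (3) give $\|h\|_1\le\Gamma\|\hat\varepsilon-\sigma g\|_1\le C\Gamma\sigma m$. Feasibility gives $\|h\|_2\le Cs\sqrt m$. Hence
$$\|h\|_2^2\le C\Gamma^2\min\{s^2m,\ \sigma^2m^2\}. \tag{4}$$
This is the form that the saturation argument of [5, Theorems 6 and 7] takes in model (1).

### B. Probabilistic results

We use the following published facts.

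**(F1) Gaussian concentration [14].** If $f_1,\dots,f_M$ are nonnegative and $b$-Lipschitz, with $\mathbb Ef_i(g)\le a$, then $\mathbb P\{f_i(g)>a+bu\}\le \mathrm e^{-u^2/2}$. Consequently $\mathbb E\max_if_i(g)^2\le C(a^2+b^2\log 2M)$.

**(F2) Singular values [14].** For a standard Gaussian $p\times p'$ matrix with $p\ge p'$, all singular values lie within $\sqrt{p'}+u$ of $\sqrt p$ with probability at least $1-2\mathrm e^{-u^2/2}$.

**(F3) Kashin's theorem [15].** There is an absolute $\kappa>0$ such that, whenever $d\le m'/2$, some $J\in\mathbb R^{m'\times d}$ with orthonormal columns satisfies $\|Jz\|_1\ge\kappa\sqrt{2m'}\,\|z\|_2$ for all $z$.

**(F4) Marton's inequality [16].** Let $P,Q$ be probability measures on $\mathbb R^d$, with $Q$ a product measure. There is a coupling $U\sim P$, $U'\sim Q$ with $\mathbb E\|U-U'\|_0\le\sqrt{d\,D(P\|Q)/2}$.

**(F5) Fano's inequality for events (see [17]).** If an event concerning $(a,\hat a)$ has probability at most $p_0<1$ under the product of the marginals, then its probability under the joint law is at most $(I(a;\hat a)+\log2)/\log(1/p_0)$.

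## IV. Limits of Resilient Estimation with Prior Information

The cost of the attack is governed by
$$\Phi=\min\{s^2k,\ s\sigma\sqrt{mk},\ \sigma^2mk\}.$$
The first term is smallest for $s\le\sigma\sqrt{m/k}$, the last for $s\ge\sigma\sqrt{mk}$, and the middle term in between. Our main result is the following lower bound.

**Theorem 1.** *For each $\gamma\in(0,1)$ there are $c_\gamma,C_\gamma>0$ with the following property. Let $k\ge3$, $C_\gamma k\le n\le m/4$ and $0<\sigma\le s\le\infty$. There is an $m\times n$ matrix $H\in\mathsf{SP}(k,\gamma)$ with orthonormal columns such that, for every estimator, some state and some attack give*
$$\mathbb P\left\{\|\hat x-x\|_2^2\ge c_\gamma\left(\sigma^2n+\Lambda_n\Phi\right)\right\}\ge\frac12 .$$
*The attack is independent of the prediction error $g'$. If also $n\ge2k^5$, it can be taken to be a fixed vector.*

*Remark 1.* The matrix depends on $s/\sigma$. Since the attacker does not use $\mu$, keeping the auxiliary predictions secret does not avoid the bound.

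*Remark 2.* Comparison with an oracle cannot give Theorem 1. Suppose the attack has a fixed, known support $\mathcal T$, and let $h$ be the error of least squares on $\mathcal T^c$. Then $\mathbb E\|h_{\mathcal T^c}\|_2^2=\sigma^2n$, and $h_{\mathcal T}=\sigma Wg$ for a matrix satisfying $\|Wu\|_1\le\sqrt m\|u\|_2$. By duality, $\|W^\top\xi\|_2^2\le m$ for every sign vector $\xi$. Averaging over $\xi$ gives $\|W\|_F^2\le m$, so the oracle's mean squared error is at most $2\sigma^2m$. Thus, for $s=\infty$ and $n\ge2k^5$ in Theorem 1, not knowing the support costs a *factor* of order at least $k\Lambda_n$.

Theorem 1 is proved in Section V. We now show that its rate can be attained.

A squared error linear in $s$ is familiar from estimation over $\ell_1$ balls [18]. Treating our error as an arbitrary element of such a ball would lose up to a factor $\sqrt{\log m}$. The next lemma shows that the subspace property removes this loss. Its proof adapts the submultiplicativity argument for Rademacher type due to Pisier and Maurey–Pisier [19].

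**Lemma 1.** *Let $H\in\mathsf{SP}(k,\gamma)$, and let $\mathcal D$ consist of the vectors $f$ with $\|f\|_1\le1$ whose Euclidean distance from $\mathcal R(H)$ is at most $k^{-1/2}$. Then*
$$\mathbb E\max_{f\in\mathcal D}\langle g,f\rangle\le C\sqrt{\Lambda_m}.$$

*Proof.* Put $t=\lceil16m/k\rceil$, and let $\epsilon_a$ be independent random signs. For a random vector $X$, write $|||X|||=(\mathbb E\|X\|_1^2)^{1/2}$.

Every $v\in\mathcal R(H)$ satisfies $\|v[k]\|_1\le\frac12\|v\|_1$ and $\|v-v[k]\|_2^2\le\|v\|_1^2/k$. Hence, for $v_1,\dots,v_t\in\mathcal R(H)$,
$$\Big|\Big|\Big|\sum_a\epsilon_av_a\Big|\Big|\Big|\le\frac12\sum_a\|v_a\|_1+\Big(\frac mk\sum_a\|v_a\|_1^2\Big)^{1/2}\le\frac34\Big(t\sum_a\|v_a\|_1^2\Big)^{1/2}. \tag{5}$$

Now take $t^r$ elements $f_a\in\mathcal D$, where $r\ge1$. Write $f_a=v_a+u_a$ with $v_a\in\mathcal R(H)$ and $\|u_a\|_2\le k^{-1/2}$. Then
$$\Big|\Big|\Big|\sum_a\epsilon_au_a\Big|\Big|\Big|\le\sqrt{mt^r/k}\le\tfrac14\left(\tfrac34\right)^{r-1}t^r .$$
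For $r=1$ this gives $|||\sum_a\epsilon_av_a|||\le\frac54t$. For larger $r$, divide the sum into $t$ equal groups. Multiplying each group by a fresh random sign does not change the law of the sum. Apply (5) conditionally on the group sums. By induction,
$$\Big|\Big|\Big|\sum_a\epsilon_av_a\Big|\Big|\Big|\le\tfrac54\left(\tfrac34\right)^{r-1}t^r .$$
Adding the two estimates gives
$$\mathbb E\Big\|\sum_{a\le t^r}\epsilon_af_a\Big\|_1\le2\left(\tfrac34\right)^rt^r, \tag{6}$$
which also holds for $r=0$.

Define $\phi(\mathcal I)=\max_{f\in\mathcal D}\|f_{\mathcal I}\|_1$. Given a partition $\mathcal I_1,\dots,\mathcal I_{t^r}$ of $[m]$, choose a maximizer $f_a$ for each part. For every coordinate $i$ and every $a$, we have $\mathbb E|\sum_b\epsilon_bf_{b,i}|\ge|f_{a,i}|$. So (6) bounds $\sum_a\phi(\mathcal I_a)$.

Assign the coordinates to the parts independently and uniformly. By symmetry and the monotonicity of $\phi$, we get $\mathbb E\phi(\mathcal I)\le2(3/4)^r$ whenever $\mathcal I$ contains each coordinate independently with probability at most $t^{-r}$.

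The set $\mathcal I(u)=\{i:|g_i|>u\}$ has inclusion probability at most $\mathrm e^{-u^2/2}$. Therefore
$$\mathbb E\max_{f\in\mathcal D}\langle g,f\rangle\le\int_0^\infty\mathbb E\phi(\mathcal I(u))\,du\le2\int_0^\infty\left(\tfrac34\right)^{\lfloor u^2/(2\log t)\rfloor}du\le C\sqrt{\log t}.$$
Finally, $\log t\le3\Lambda_m$. ∎

Our estimator replaces the two ellipsoids of [5] by convex sets adapted to $H$. For $|\mathcal S|=2k$, let $P_{\mathcal S}$ be the orthogonal projector onto $\{v_{\mathcal S^c}:v\in\mathcal R(H)\}$. Let $\xi$ have entries $\pm1$ on $\mathcal S$ and zero elsewhere. By (2), the map $v_{\mathcal S^c}\mapsto\langle\xi,v\rangle$ is a well-defined linear functional of norm at most $\Gamma\sqrt m$. Hence some vector $w_\xi$ vanishing on $\mathcal S$ satisfies
$$\|w_\xi\|_2\le\Gamma\sqrt m,\qquad\langle w_\xi,v\rangle=\langle\xi,v\rangle\quad\text{for all }v\in\mathcal R(H).$$
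Put $A=\Gamma\sqrt{mk\Lambda_m}$ and $B=\sqrt{n+k\Lambda_m}$, and define the seminorms
$$p(u)=\max\left\{\max_{\mathcal S}\frac{\|P_{\mathcal S}u\|_2}{B},\ \max_\xi\frac{|\langle w_\xi,u\rangle|}{A}\right\},$$
$$p'(u)=\max\left\{\max_{\mathcal S}\frac{\|u_{\mathcal S}\|_2}{\sqrt{k\Lambda_m}},\ \max_{f\in\mathcal D}\frac{\langle f,u\rangle}{\sqrt{\Lambda_m}}\right\}.$$
Let $(\hat x,\hat e)$ solve
$$\text{Minimize: }\ \max\left\{\frac{p(y-Hx'-e')}{\sigma},\ \frac{p'(\mu-Hx')}{s}\right\}\qquad\text{Subject to: }\ \|e'\|_0\le k. \tag{7}$$
The second term is omitted if $s=\infty$. The minimum is attained, because a seminorm is minimized over finitely many affine spaces.

**Theorem 2.** *Let $k\ge1$, $\gamma\in(0,1)$, $H\in\mathsf{SP}(k,\gamma)$ and $0<\sigma\le s\le\infty$. For every state and every attack, the solution of (7) satisfies*
$$\mathbb E\|H(\hat x-x)\|_2^2\le C\Gamma^2\left(\sigma^2n+\Lambda_m\Phi\right).$$

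*Proof.* Let $Z$ be the objective at the true pair $(x,e)$. It is at most $\max\{p(g),p'(g')\}$, whatever the attack. The number of vectors $\xi$ is $\binom m{2k}2^{2k}\le\mathrm e^{2k\Lambda_m}$, and each $P_{\mathcal S}$ has rank $n$. Thus (F1) and Lemma 1 give $\mathbb EZ^2\le C$.

Put $h=H(\hat x-x)$ and $r=h+\hat e-e$. Optimality and the triangle inequality give $p(r)\le2Z\sigma$ and $p'(h)\le2Zs$. Choose a set $\mathcal S$ of size $2k$ containing the supports of $e$ and $\hat e$. Let $\xi$ carry the signs of $h$ on $\mathcal S$. Since $r$ and $h$ agree outside $\mathcal S$,
$$\|h_{\mathcal S^c}\|_2=\|P_{\mathcal S}r\|_2\le2Z\sigma B,\qquad\|h_{\mathcal S}\|_1=\langle w_\xi,r\rangle\le2Z\sigma A. \tag{8}$$

We bound $\|h_{\mathcal S}\|_2^2$ in three ways. By (8), it is at most $4Z^2\Gamma^2\Lambda_m\sigma^2mk$. By the first term of $p'$, it is at most $4Z^2\Lambda_ms^2k$. Finally, $B\le\sqrt{2m}\le2A/\sqrt k$, so (8) shows that $h_{\mathcal S}\in4Z\sigma A\,\mathcal D$. The second term of $p'$ then gives
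$$\|h_{\mathcal S}\|_2^2=\langle h_{\mathcal S},h\rangle\le4Z\sigma A\cdot2Zs\sqrt{\Lambda_m}=8Z^2\Gamma\Lambda_m\,s\sigma\sqrt{mk}.$$
Therefore
$$\|h\|_2^2\le4Z^2\sigma^2(n+k\Lambda_m)+8Z^2\Gamma^2\Lambda_m\Phi .$$
Since $\sigma^2k\le\Phi$, taking expectations completes the proof. ∎

**Corollary 1.** *Fix $\gamma,\vartheta\in(0,1)$. Under the hypotheses of Theorem 1, suppose that $n/k\ge(m/k)^\vartheta$. Then the supremum of $\mathsf{Risk}(H)$ over $m\times n$ matrices $H\in\mathsf{SP}(k,\gamma)$ equals $\sigma^2n+\Lambda_m\Phi$, up to factors depending only on $\gamma$ and $\vartheta$.*

*Proof.* The assumption gives $\Lambda_n\ge\vartheta\Lambda_m$. Apply Theorems 1 and 2. ∎

Program (7) is combinatorial. When $k$ is proportional to $m$, a linear program followed by a convex quadratic program suffices.

**Proposition 1.** *Let $H\in\mathsf{SP}(k,\gamma)$ and $s<\infty$. Let $\tilde x$ minimize $\|y-Hx'\|_1$, and let $\hat x$ solve*
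$$\text{Minimize: }\ \|\mu-Hx'\|_2\qquad\text{Subject to: }\ \|H(x'-\tilde x)\|_1\le2\Gamma\sigma m.$$
*For every state, every attack and every $u>0$, with probability at least $1-\mathrm e^{-m/50}-\mathrm e^{-u^2/2}$,*
$$\|H(\hat x-x)\|_2^2\le C\Gamma^2\min\left\{s\sigma m\left(\sqrt{\Lambda_m}+u\right),\ \sigma^2m^2\right\}.$$

*Proof.* By (3), $\|H(\tilde x-x)\|_1\le2\Gamma\sigma\|g\|_1$. By (F1), $\|g\|_1\le m$ except with probability $\mathrm e^{-m/50}$. In that case $x$ is feasible, so $h=H(\hat x-x)$ satisfies $\|h\|_2\le\|h\|_1\le4\Gamma\sigma m$. Optimality gives $\|sg'-h\|_2\le\|sg'\|_2$, and hence
$$\|h\|_2^2\le2s\langle g',h\rangle\le8\Gamma s\sigma m\max_{f\in\mathcal D}\langle g',f\rangle.$$
The maximum is a $1$-Lipschitz function of $g'$. Apply Lemma 1 and (F1). ∎

## V. Example: A Network with Aggregate Meters

This section proves Theorem 1. The example has three banks of sensors. The first reads each state directly. The second reads sums over groups of states, as a feeder meter reads a sum of loads. The third consists of many weak sensors that enforce the subspace property.

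The attacker perturbs many states within a few secretly chosen groups and falsifies the first two banks consistently. These perturbations add up in the aggregate meters. We arrange that the resulting discrepancy in the third bank has a law that does not depend on the chosen groups.

### A. Setup

Define
$$\eta=\frac\gamma6,\qquad K=\left\lceil\frac{9k}{\eta^2}\right\rceil,\qquad L=\left\lfloor\sqrt{\frac n{2k}}\right\rfloor,$$
$$d=\lceil C_1k\log L\rceil,\qquad\beta=\frac1{\kappa\eta}\sqrt{\frac km},\qquad\lambda=\sqrt{\tfrac12\log L}.$$
The constant $C_1\ge1$ depends only on $\gamma$ and is fixed in Lemma 2. After fixing it, take $C_\gamma$ so large that
$$\log L\ge40,\qquad\Lambda_n\le3\log L,\qquad d\le\frac n2,\qquad\beta\le1,\qquad\frac{C_1\log L}{\sqrt L}\le\frac1{900}. \tag{9}$$

Let $j$ be an integer with $1\le j\le k/3$, to be chosen at the end. Put $\nu=\lfloor k/(3j)\rfloor$ and $q=j\nu$. Then $k/6\le q\le k/3$ and $q\lambda^2\le d/6$.

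Since $qL^2\le n-d$, we can label $qL^2$ of the first $n-d$ state coordinates by
$$(i,o,p,l)\in[j]\times[L]\times[\nu]\times[L].$$
The pair $(i,o)$ names a group. The aggregation matrix $F\in\mathbb R^{jL\times n}$ is defined by $(Fx)_{i,o}=\sum_{p,l}x_{i,o,p,l}$. It satisfies $\|Fx\|_1\le\|x\|_1$.

Let the secret $a$ be uniform on $[L]^j$. Independently, draw $l_{ip}$ uniformly from $[L]$ for each $(i,p)$. Let $b\in\{0,1\}^{n-d}$ indicate the $q$ coordinates $(i,a_i,p,l_{ip})$. For a matrix $G\in\mathbb R^{d\times(n-d)}$ and an independent $z\sim\mathcal N(0,I_d)$, put
$$U=z+\lambda Gb.$$
Write $P_a$ for the law of $U$ given $a$, with $G$ held fixed. Let $Q=\mathcal N(0,(1+q\lambda^2/d)I_d)$.

In the next lemma, (10) is the known RIP of a Gaussian matrix joined to an identity [20]. Estimate (11) is a soft-covering bound in the sense of [21], applied to a codebook divided into sections as in [22]. We prove both.

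**Lemma 2.** *If $C_1$ is large enough in terms of $\gamma$, there is a matrix $G$ such that $M=[\,G\ \ I_d\,]$ satisfies*
$$\tfrac12\|x\|_2\le\|Mx\|_2\le\tfrac32\|x\|_2\quad\text{whenever }\|x\|_0\le K, \tag{10}$$
*and*
$$\mathbb E_aD(P_a\|Q)\le k/\sqrt L. \tag{11}$$

*Proof.* Draw $G$ with independent $\mathcal N(0,1/d)$ entries. It has at most $\mathrm e^{2K\Lambda_n}\le L^{6K}$ submatrices of each of the sizes $d\times K$ and $K\times K$. For large $C_1$, (F2) and a union bound show that the following hold together with probability at least $1/2$:

- every $d\times K$ submatrix has its singular values in $[0.9,1.1]$;
- every $K\times K$ submatrix has norm at most $0.1$.

For a $K$-sparse $x=(x_1,x_2)$, expanding $\|Gx_1+x_2\|_2^2$ places it between $0.71\|x\|_2^2$ and $1.31\|x\|_2^2$. This gives (10).

Next fix $a$. Averaged over $G$, the vector $U$ has law $Q$, so $\mathbb E_GD(P_a\|Q)=I(G;U)$. We can write $U=z+\lambda\sum_{r\le q}X_r$, where $X_r$ is a uniformly chosen column of a $d\times L$ block $G_r$ of $G$. The pairs $(G_r,X_r)$ are independent. Apply the chain rule, and in the $r$th term reveal all the other pairs. This gives
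$$I(G;U)\le\sum_{r\le q}I(G_r;z+\lambda X_r).$$

Let $Q_1=\mathcal N(0,(1+\lambda^2/d)I_d)$, and let $f_X$ be the density of $\mathcal N(\lambda X,I_d)$ relative to $Q_1$. For $X\sim\mathcal N(0,I_d/d)$, we have $\mathbb E_Xf_X=1$ pointwise. A Gaussian integral in each coordinate gives
$$\mathbb E_X\int f_X^2\,dQ_1=(1+\lambda^2/d)^d\le\mathrm e^{\lambda^2}=\sqrt L.$$
Given $G_r$, the density of $z+\lambda X_r$ relative to $Q_1$ is the average of $f_X$ over the $L$ independent columns of $G_r$. Its expected $\chi^2$ divergence from $Q_1$ is therefore at most $\sqrt L/L$. Relative entropy is at most $\chi^2$ divergence, so $I(G;U)\le q/\sqrt L$.

Average over $a$ and use $q\le k/3$. By Markov's inequality, (11) holds with probability at least $2/3$. Hence some $G$ satisfies both conclusions. ∎

Fix this $G$. Put $m'=m-n-jL$. Since $jL\le n\le m/4$, we have $m'\ge m/2$ and $d\le m'/2$. Take $J\in\mathbb R^{m'\times d}$ from (F3), and set
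$$H=\begin{bmatrix}I_n\\ \eta F\\ \beta JM\end{bmatrix}. \tag{12}$$

**Lemma 3.** *The matrix (12) belongs to $\mathsf{SP}(k,\gamma)$.*

*Proof.* Divide the entries of $x$, in decreasing order of magnitude, into blocks $x^{(0)},x^{(1)},\dots$ of size $K$. Then $\sum_{r\ge1}\|x^{(r)}\|_2\le\|x\|_1/\sqrt K$. By (10),
$$\|x[k]\|_1\le\sqrt k\,\|x^{(0)}\|_2\le2\sqrt k\,\|Mx\|_2+3\sqrt{k/K}\,\|x\|_1\le2\sqrt k\,\|Mx\|_2+\eta\|x\|_1.$$
Let $v=Hx$. Its second block has $\ell_1$ norm at most $\eta\|x\|_1$. Any $k$ entries of its third block have $\ell_1$ norm at most $\sqrt k\|Mx\|_2$, because $\beta\le1$. Thus
$$\|v[k]\|_1\le2\eta\|x\|_1+3\sqrt k\,\|Mx\|_2.$$
On the other hand, (F3) gives
$$\|v\|_1\ge\|x\|_1+\beta\kappa\sqrt m\,\|Mx\|_2=\|x\|_1+\eta^{-1}\sqrt k\,\|Mx\|_2.$$
Hence $\|v[k]\|_1\le3\eta\|v\|_1\le\frac\gamma{1+\gamma}\|v\|_1$. ∎

### B. Attack model

Fix a level $\sigma_0\in(0,\sigma]$, and put
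$$\alpha=\frac{\eta\lambda\nu\sigma_0}{\beta},\qquad\rho^2=\frac{\sigma_0^2mk\log L}{j}.$$
Substitution gives
$$j\alpha^2=\tfrac12\kappa^2\eta^4(q/k)^2\rho^2. \tag{13}$$

**Lemma 4.** *There are random vectors $e\in\mathbb R^m$ and $\Delta\in\mathbb R^n$, defined jointly with $(a,g)$ and independently of $g'$, such that $w=H\Delta$ and $\zeta=e+\sigma g-w$ satisfy:*

1. *$\mathbb P\{\|e\|_0>k\}\le1/10$.*
2. *$I(a;\zeta)\le1$.*
3. *The second block of $w$ equals $\alpha$ at the $j$ positions $(i,a_i)$ and vanishes elsewhere.*
4. *$\mathbb E\|w\|_2^2\le C_2\rho^2$, where $C_2\ge1$ depends only on $\gamma$.*

*If $n\ge2k^5$, then $e$ can also be taken independent of $g$.*

*Proof.* Write $\sigma g=\sigma_0\tilde g+\bar g$, where $\tilde g\sim\mathcal N(0,I_m)$ and $\bar g\sim\mathcal N(0,(\sigma^2-\sigma_0^2)I_m)$ are independent of each other and of $(a,b)$. Split $\tilde g=(g_1,g_2,g_3)$ according to (12). Use $z=-J^\top g_3$ in the definition of $U$.

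For each value of $a$, take the coupling of $P_a$ and $Q$ supplied by (F4). Draw $U'$ from its conditional law given $U$, using fresh randomness. Then $U'$ has law $Q$ for every value of $a$, so it is independent of $a$. Define
$$u=(\lambda b,\ U'-U)\in\mathbb R^n,\qquad\Delta=\frac{\sigma_0}{\beta}u,\qquad e=(\Delta,\ \eta F\Delta,\ 0).$$
By construction, $z+Mu=U'$.

*Property 1.* By (F4), Jensen's inequality, (11) and (9),
$$\mathbb E\|U'-U\|_0\le\left(\frac{dk}{2\sqrt L}\right)^{1/2}\le k\left(\frac{C_1\log L}{\sqrt L}\right)^{1/2}\le\frac k{30}.$$
Also $\|e\|_0\le q+j+\|U'-U\|_0$ and $q+j\le2k/3$. Apply Markov's inequality.

*Property 2.* Since $e-w=(0,0,-\sigma_0JMu)$, we have
$$\zeta=\bar g+\sigma_0\big(g_1,\ g_2,\ (I-JJ^\top)g_3-JU'\big).$$
The vectors $\bar g,g_1,g_2,(I-JJ^\top)g_3$ are jointly independent of $(a,U')$. Hence $I(a;\zeta)\le I(a;U')=0$.

*Property 3.* The matrix $F$ ignores the last $d$ coordinates. The vector $b$ has $\nu$ ones in each group $(i,a_i)$ and none in the other groups.

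*Property 4.* By (10) and $q\lambda^2\le d/6$, both $\mathbb E\|U\|_2^2$ and $\mathbb E\|U'\|_2^2$ are at most $2d$. So $\mathbb E\|u\|_2^2\le9d$ and $\mathbb E\|Mu\|_2^2=\mathbb E\|U'-z\|_2^2\le6d$. As $\beta\le1$,
$$\mathbb E\|w\|_2^2\le j\alpha^2+15d\sigma_0^2/\beta^2 .$$
The last term is at most $30C_1\kappa^2\eta^2\sigma_0^2m\log L$. Now use (13) and $j\le k$.

Finally, suppose $n\ge2k^5$, so that $L\ge k^2$. Take $U'=U$ instead. Then $e$ depends only on $b$, and properties 1, 3 and 4 still hold. Property 2 follows from
$$I(a;\zeta)\le I(a;U)\le\mathbb E_aD(P_a\|Q)\le k/\sqrt L\le1.\qquad∎$$

### C. Results

*Proof of Theorem 1.* It suffices to bound $\|H(\hat x-x)\|_2$ for the matrix (12). A change of state coordinates then makes the columns orthonormal. We force the two terms of the bound separately, since the larger is at least half of their sum.

*The term $\sigma^2n$.* Use no attack, and draw $Hx$ from the isotropic Gaussian law of variance $\sigma^2$ on $\mathcal R(H)$. The posterior is isotropic Gaussian with variance $(2\sigma^{-2}+s^{-2})^{-1}\ge\sigma^2/3$. A ball of given radius has the most posterior mass when centered at the posterior mean, and the median of $\chi^2_n$ is at least $n/3$. So the squared error is at least $\sigma^2n/9$ with probability at least $1/2$. The same then holds for some fixed $x$.

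*The term $\Lambda_n\Phi$.* Put $\theta=(10C_2)^{-1/2}$ and apply Lemma 4 with
$$\sigma_0=\min\left\{\sigma,\ \theta js/\sqrt{mk}\right\}.$$
This choice gives
$$\frac{\mathbb E\|w\|_2^2}{2s^2}\le\frac{j\log L}{20},\qquad\rho^2\ge\theta^2\log L\cdot\min\left\{\frac{\sigma^2mk}{j},\ s^2j\right\}. \tag{14}$$

For the moment, use $e$ even when it exceeds the budget. Draw $x\sim\mathcal N(0,\tau^2I_n)$ independently of everything else, and put $x_0=x+\Delta$. Then
$$y=Hx_0+\zeta,\qquad\mu=Hx_0-(w-sg').$$
The error is $H(\hat x-x)=w-\hat w$, where $\hat w=H(x_0-\hat x)$ is a possibly randomized function of $(x_0,\zeta,w-sg')$.

The joint law of $x_0$ and $(a,\Delta,\zeta,g')$ is within total variation distance $\mathbb E\|\Delta\|_2/\tau$ of the law under which $x_0\sim\mathcal N(0,\tau^2I_n)$ is independent of $(a,\Delta,\zeta,g')$. Choose $\tau$ so that this distance is at most $1/10$, and work under the latter law. By property 2 and (14),
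$$I(a;\hat w)\le I(a;\zeta)+I(w;w-sg'\mid\zeta)\le1+\frac{\mathbb E\|w\|_2^2}{2s^2}\le1+\frac{j\log L}{20}.$$
The middle inequality follows by comparing $\mathcal N(w,s^2I_m)$ with $\mathcal N(0,s^2I_m)$. If $s=\infty$, the conditional information term is absent.

By property 3, each secret determines a possible second block of $w$. Let $\hat a$ be the secret whose block is nearest to the second block of $\hat w$. Blocks whose secrets differ in $r$ places are at squared distance $2r\alpha^2$. Hence, if $\|\hat w-w\|_2^2<j\alpha^2/4$, then $\hat a$ and $a$ agree in more than $j/2$ places.

If $\hat a$ and $a$ were independent, such agreement would have probability at most $2^jL^{-j/2}\le L^{-0.4j}$. By (F5) and $\log L\ge40$,
$$\mathbb P\left\{\|\hat w-w\|_2^2<\frac{j\alpha^2}4\right\}\le\frac{1+\log2+(j\log L)/20}{0.4\,j\log L}\le\frac14 .$$

Return to the original law, at a cost of $1/10$ in probability. Replace $e$ by zero whenever $\|e\|_0>k$, at a further cost of $1/10$. The resulting attack is admissible, and
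$$\mathbb P\left\{\|H(\hat x-x)\|_2^2\ge j\alpha^2/4\right\}\ge0.55.$$
This therefore holds for some fixed $x$. When $n\ge2k^5$, the attack is independent of $(x,g,g')$, so its value can be fixed as well.

It remains to choose $j$. Put $j_*=\sigma\sqrt{mk}/s$, and consider the minimum in (14).

- If $j_*\le1$, take $j=1$. The minimum is $\sigma^2mk$.
- If $1<j_*\le\lfloor k/3\rfloor$, take $j=\lceil j_*\rceil$. The minimum is at least $s\sigma\sqrt{mk}/2$.
- If $j_*>\lfloor k/3\rfloor$, take $j=\lfloor k/3\rfloor$. The minimum is at least $s^2k/6$.

In each case it is at least $\Phi/6$. By (9), (13), (14) and $q\ge k/6$, the quantity $j\alpha^2/4$ is at least $\Lambda_n\Phi$ times a positive constant depending only on $\gamma$. ∎

## VI. Conclusion and Future Work

We determined the order of the worst-case error of resilient estimation under the subspace property, with white Gaussian noise and a white Gaussian measurement prior, in the range of Corollary 1. The saturated bound (4) can be improved by polynomial factors. Theorem 1 shows where the improvement ends, for reweighted $\ell_1$ minimization and for every other estimator. It is a statement about the worst matrix with the subspace property, and a particular network may admit a much smaller error.

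The following questions remain open:

- whether the optimal rate is attainable in polynomial time when $k=o(m)$;
- the exact logarithmic factor when $n/k$ is smaller than every fixed power of $m/k$;
- the exact rate for attacks independent of the noise when $n<2k^5$.
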